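# Spectral k-Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guibas, Mérigot and Morozov approximate the distance to the support of a measure of dimension at most $\ell$ from $n$ noisy samples. Their error grows with the Wasserstein norm of the noise, the square root of the trace of its second moment matrix. Under the same hypotheses, we construct a different approximation, with at most $4n/k$ sites. In its error bound the trace is replaced by the sum of the top $O(n/k)$ eigenvalues plus a $1/k$ fraction of the trace. For $\ell\ge1$ the bound is minimax optimal up to absolute constants, for every noise spectrum, when the noise lies between the sampling scale and the global scale of the measure. For supports with a bounded doubling constant, a second algorithm replaces the sum by the top eigenvalue alone.

## 1 Introduction

**Motivation and prior work.** Many methods of geometric inference recover a compact set $K\subseteq\mathbb R^d$ from a uniform approximation of its distance function $d_K$. The distance to a measure of Chazal, Cohen-Steiner and Mérigot [1] provides such an approximation in the presence of outliers. Guibas, Mérigot and Morozov [2] gave a version of linear size, the witnessed $k$-distance $d^{\mathrm w}_{P,k}$.

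In their setting, $K$ is the support of a measure $\mu$ that gives mass at least $\alpha\rho^\ell$ to balls of radius $\rho\le\operatorname{diam}K$ centered on $K$. The cloud $P$ consists of $n$ independent samples from a measure $\nu$ with $W_2(\mu,\nu)\le\sigma$. With $m=k/n$, their main theorem states that, with high probability,

$$\|d^{\mathrm w}_{P,k}-d_K\|_\infty\le 54\,m^{-1/2}\sigma+24\,(m/\alpha)^{1/\ell}.\tag{1}$$

Later work sharpened the comparison with the exact $k$-distance [3], reduced the number of sites [4], and extracted a subset of $P$ that is Hausdorff-close to $K$ [5]. These guarantees still pay for the full length of the noise vectors. For noise of standard deviation $s$ in every coordinate, which is the motivating example of [2], we have $\sigma=s\sqrt d$. The bound (1) then says nothing once $d$ is large.

Principal component analysis is a familiar remedy, used for Gaussian mixtures by Vempala and Wang [6]. Two lines of work are closest to ours.

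- Fefferman et al. [7] fit a class of smooth manifolds under large Gaussian noise. Under a mass assumption like the one above, [8, Proposition 2.2] shows that a principal subspace computed from a separate batch passes close to all of $K$. This is then used to denoise individual points. Both papers assume isotropic Gaussian noise.
- Separated mixtures of components with bounded covariance can be clustered at a separation independent of $d$; see [9] and its references. Sums of the top $O(1/m)$ eigenvalues, with $m$ the least weight, already appear there.

We assume neither smoothness nor separation. The noise may be biased and may depend on the point it perturbs, and it needs only a second moment.

**Contributions.** Let $(X,Y)$ be any coupling of $\mu$ and $\nu$, and let $\mathbb E(Y-X)(Y-X)^{\mathsf T}\preceq M$. Write $\sigma^2=\operatorname{tr}M$, and let $\sigma_q^2$ be the sum of the $q$ largest eigenvalues of $M$. An optimal coupling allows $\sigma=W_2(\mu,\nu)$, so this adds no hypothesis to [2].

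We define the *spectral $k$-distance* $d^{\mathrm s}_{P,k}$. It is the ordinary distance to a set of at most $4n/k$ points, computed from $P$ and $k$ alone by $O(k)$ eigendecompositions and a nearest neighbor search. Throughout, $n$ is even.

**Approximation Theorem.** *In the setting above, with probability at least $1-5m^{-1}e^{-k/288}$,*

$$\|d^{\mathrm s}_{P,k}-d_K\|_\infty\le m^{-1/2}\Big(33\,\sigma_{9\lceil1/m\rceil}+84\,\frac{\sigma}{\sqrt k}\Big)+23\,(m/\alpha)^{1/\ell}.\tag{2}$$

The stated probability is positive only if $k>463$. In that case (2) is at most $37m^{-1/2}\sigma+23(m/\alpha)^{1/\ell}$, which is smaller than (1). For the $k$ that optimizes (1), our exponent has order $n\sigma^{2\ell/(\ell+2)}$, against $n\sigma^{2+\ell}$ in the extended abstract of [2]. The main gain, however, comes when the noise is spread over many directions. A change of estimator is necessary for this gain, as Section 2 shows.

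We prove two further results.

- If $K$ has doubling constant at most $\Lambda$, the noise term improves to $O(\Lambda^8m^{-1/2}(\sigma_1+\sigma/\sqrt k))$ (Theorem 1). This uses a second algorithm, based on semidefinite programming, which is given $\Lambda$, the target accuracy and a ball containing $K$.
- For $\ell\ge1$, both noise terms of (2) are necessary for every estimator and every $M$, up to the scale $(m/\alpha)^{1/\ell}$ (Theorem 2 and Corollary 1).

To illustrate, take $M=s^2\,\mathrm{Id}$ with $s$ small, fix $\alpha$ and $\ell\ge 1$, let $n$ be large enough in terms of $s$ and $d$, and optimize $k$.

| Bound | Order of the error |
|---|---|
| (1), from [2] | $(s\sqrt d)^{2/(\ell+2)}$ |
| Approximation Theorem | $\min\{(s\sqrt d)^{2/(\ell+2)},\ s^{1/(\ell+1)}\}$ |
| Theorem 1, for fixed $\Lambda\ge2$ | $s^{2/(\ell+2)}$ |

The last two rates stay bounded as $d$ grows, and each is optimal for its class.

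## 2 Distance to a measure and the spectrum of the noise

Balls are closed. We write $\lambda_j(\cdot)$ and $s_j(\cdot)$ for the $j$-th largest eigenvalue and singular value, taken to be zero when $j$ exceeds the dimension. A family of vectors is identified with the matrix having them as columns. For compact sets, $\|d_S-d_K\|_\infty$ equals the Hausdorff distance $d_H(S,K)$.

**Definition 1.** Let $M\succeq0$. A probability measure $\nu$ is an *$M$-perturbation* of $\mu$ if there are random vectors $X\sim\mu$ and $Y\sim\nu$ such that $\xi=Y-X$ satisfies $\mathbb E\,\xi\xi^{\mathsf T}\preceq M$. We put $\sigma^2=\operatorname{tr}M$ and $\sigma_q^2=\lambda_1(M)+\dots+\lambda_q(M)$.

The least possible $\sigma_q$ is the subspace robust Wasserstein distance of Paty and Cuturi [10]. We write $P=(Y_1,\dots,Y_n)$ and $Y_i=X_i+\xi_i$, where the pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$. Only the $Y_i$ are observed. We always take $1\le k\le n$ and $m=k/n$.

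The $k$-distance $d_{P,k}(x)$ is the root mean square distance from $x$ to its $k$ nearest points in $P$. It cannot satisfy a bound like (2). Indeed, let $\mu=\delta_0$ and let $\nu$ be uniform on the sphere of radius $\sigma$. Then $d_{P,k}(0)=\sigma$ for all $k$ and $n$. Every function within a constant factor of $d_{P,k}$, including $d^{\mathrm w}_{P,k}$, therefore has error $\Omega(\sigma)$. Here $M=(\sigma^2/d)\,\mathrm{Id}$ and $\alpha$ is arbitrary, so (2) with $k=n$ gives error $O(\sigma/\sqrt d+\sigma/\sqrt n)$.

We use two standard Chernoff bounds.

- **(C1)** If $N$ adapted random variables in $[0,1]$ have conditional means at most $u/N$, their sum is at least $2u$ with probability at most $e^{-u/3}$.
- **(C2)** A binomial variable of mean at least $u$ is at most $u/2$ with probability at most $e^{-u/8}$.

## 3 Spectral k-Distance

We learn a subspace from one half of the sample, project the other half onto it, and thin the result. Ties are broken by a fixed rule.

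With only two moments, a few long noise vectors can occupy all the leading principal directions. We therefore lower the weights of points with large leverage. This is a variant of the filtering method of robust statistics [11]; see [12] for related work on low-rank approximation with outliers.

*Trimming.* The input consists of vectors $y_1,\dots,y_N$, an integer $Q$ and a number $b>0$. Start with all weights $w_i=1$. Let $\Sigma_w=\sum_iw_iy_iy_i^{\mathsf T}$, with orthonormal eigenvectors $e_1,e_2,\dots$ in order of decreasing eigenvalue. While $\lambda_Q(\Sigma_w)>0$ and $\sum_i(1-w_i)<2b$, set

$$\tau_i=\sum_{j\le Q}\frac{\langle y_i,e_j\rangle^2}{\lambda_j(\Sigma_w)},\qquad w_i\leftarrow w_i(1-\gamma\tau_i).$$

Here $\gamma$ is the largest number that keeps all weights nonnegative and $\sum_i(1-w_i)\le2b$. Return the span of the top $\min(Q,d)$ eigenvectors of the final $\Sigma_w$. Every round except the last sets a new weight to zero, so there are at most $2b+1$ rounds.

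*Decluttering* (Buchet, Dey, Wang and Wang [5]). The input is a finite multiset $P'$ and an integer $h$. Let $\rho(p)$ be the least radius of a ball around $p$ containing $h$ points of $P'$. Scan $P'$ by increasing $\rho$, and keep $p$ unless a point already kept lies within $2\rho(p)$ of it.

**Definition 2.** Apply trimming to $Y_1,\dots,Y_{n/2}$ with $Q=9\lceil1/m\rceil$ and $b=k/24$. Let $E$ be the resulting subspace and $\Pi$ the orthogonal projection onto it. Apply decluttering to $\Pi Y_{n/2+1},\dots,\Pi Y_n$ with $h=\lceil k/8\rceil$, obtaining a set $S$. The *spectral $k$-distance* is $d^{\mathrm s}_{P,k}=d_S$.

**General error bounds.** Each procedure has a deterministic guarantee.

**Lemma 1.** *Let $Q=3j$, and let $G\subseteq\{1,\dots,N\}$ omit at most $b$ indices. The final weights of the trimming procedure satisfy*

$$\lambda_Q(\Sigma_w)\le4\theta,\qquad\text{where }\ \theta=\lambda_{j+1}\Big(\sum_{i\in G}y_iy_i^{\mathsf T}\Big).$$

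*Proof.* Suppose not. Weights only decrease, so $\lambda_Q(\Sigma_w)>4\theta$ in every round. The procedure therefore stops with total weight $2b$ removed.

Fix a round, and let $D$ be the matrix with columns $e_a/\sqrt{\lambda_a(\Sigma_w)}$, $a\le Q$. Then $D^{\mathsf T}\Sigma_wD=\mathrm{Id}$, and the round removes weight $\gamma\sum_iw_i\tau_i=\gamma Q$. The part removed from $G$ is $\gamma\operatorname{tr}H$, where

$$H=D^{\mathsf T}\Big(\sum_{i\in G}w_iy_iy_i^{\mathsf T}\Big)D.$$

We have $H\preceq\mathrm{Id}$ and $\lambda_{j+1}(H)\le\|D\|_{\rm op}^2\,\theta<1/4$. Hence $\operatorname{tr}H<j+2j/4=Q/2$.

Summing over the rounds, the indices outside $G$ lose weight more than $b$. This is impossible, since there are at most $b$ of them. ∎

The next lemma is a form of [5, Theorem 3.3]. We include its short proof.

**Lemma 2.** *Let $K'$ be compact. Suppose that every ball $B(x,\delta)$ with $x\in K'$ contains at least $h$ points of $P'$, and that fewer than $h$ points of $P'$ are farther than $\delta$ from $K'$. Then decluttering returns a set $S$ with $d_H(S,K')\le7\delta$. For any input, $|S|\le|P'|/h$.*

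*Proof.* The balls $B(p,\rho(p))$, $p\in S$, are disjoint, which gives the size bound.

Given $x\in K'$, a point $p\in P'\cap B(x,\delta)$ has $\rho(p)\le2\delta$. Whether or not $p$ is kept, some $p_x\in S$ satisfies $\rho(p_x)\le2\delta$ and $\|p_x-x\|\le5\delta$.

Conversely, let $p\in S$. The ball $B(p,\rho(p))$ contains a point within $\delta$ of some $x\in K'$, so $\|p-x\|\le\rho(p)+\delta$. If $\rho(p)>6\delta$, then $p_x$ precedes $p$ and $\|p-p_x\|\le\rho(p)+6\delta<2\rho(p)$, so $p$ would not have been kept. Thus $\|p-x\|\le7\delta$. ∎

**Convergence of the empirical noise.** The Wasserstein distance of the empirical measure is too coarse for our purpose. We control instead the second moment matrix of most of the noise vectors. The proof adapts the barrier method of Batson, Spielman and Srivastava [13], with random shifts as in Srivastava and Vershynin [14]. Charikar, Steinhardt and Valiant [15] used barriers for a similar subset selection. Shifting the barrier along $M$ gives a bound with no dependence on $d$ and no logarithm.

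**Proposition 1.** *Let $\xi_1,\dots,\xi_N$ be independent with $\mathbb E\,\xi_i\xi_i^{\mathsf T}\preceq M$, and let $b>0$. With probability at least $1-2e^{-b/12}$, there is a set $G$ omitting at most $b$ indices such that*

$$\sum_{i\in G}\xi_i\xi_i^{\mathsf T}\preceq4N\Big(M+\frac{2\sigma^2}b\,\mathrm{Id}\Big).$$

*Proof.* We may assume $\sigma>0$. Put $\varphi=b/(8N)$ and $\Gamma_0=(\sigma^2/\varphi)\,\mathrm{Id}$. We process the vectors in order, maintaining $\Gamma_i\succ0$ and $\operatorname{tr}(M\Gamma_i^{-1})\le\varphi$. At step $i$, write $\Gamma=\Gamma_{i-1}$ and

$$H=\Gamma^{-1/2}M\Gamma^{-1/2},\quad\zeta=\Gamma^{-1/2}\xi_i,\quad U=\frac{\zeta^{\mathsf T}H\zeta}{\operatorname{tr}H^2},\quad V=\|\zeta\|^2.$$

If $V+\varphi U\le1/2$, put $i$ in $G$ and set $\Gamma_i=\Gamma+2UM-\xi_i\xi_i^{\mathsf T}$. Otherwise set $\Gamma_i=\Gamma$.

We check the invariant when $i\in G$. Positivity follows from $V\le1/2$. The matrix $T=(\mathrm{Id}+2UH)^{-1}$ commutes with $H$, and $\|H\|_{\rm op}\le\operatorname{tr}H\le\varphi$. The Sherman–Morrison formula gives

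$$\operatorname{tr}(M\Gamma_i^{-1})=\operatorname{tr}(HT)+\frac{\zeta^{\mathsf T}THT\zeta}{1-\zeta^{\mathsf T}T\zeta}\le\operatorname{tr}H-\frac{2U\operatorname{tr}H^2}{1+2U\varphi}+\frac{U\operatorname{tr}H^2}{1-V}.$$

This is at most $\operatorname{tr}H$, because $1+2U\varphi\le2(1-V)$.

Conditionally on the past, $\mathbb E\,\zeta\zeta^{\mathsf T}\preceq H$, so $\mathbb EU\le1$ and $\mathbb EV\le\varphi$. By Markov's inequality, $i$ is rejected with conditional probability at most $4\varphi=b/(2N)$. Also, $2\varphi U\mathbf 1_{i\in G}$ lies in $[0,1]$ and has conditional mean at most $b/(4N)$.

Apply (C1) twice. Outside an event of probability $e^{-b/6}+e^{-b/12}$, at most $b$ indices are rejected, and the shifts $2U$ over $G$ sum to at most $b/(2\varphi)=4N$. Since $\Gamma_N\succ0$, we obtain $\sum_G\xi_i\xi_i^{\mathsf T}\preceq\Gamma_0+4NM$. ∎

**Assumptions.** We keep the dimension assumption of [2].

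**Definition 3.** A probability measure $\mu$ with compact support $K$ has *dimension at most $\ell$, with constant $\alpha>0$*, if $\mu(B(x,\rho))\ge\alpha\rho^\ell$ for all $x\in K$ and $\rho\le\operatorname{diam}K$.

From now on $r=(m/\alpha)^{1/\ell}$. Every ball $B(x,r)$ with $x\in K$ has mass at least $m$. This also holds when $r>\operatorname{diam}K$, since the mass is then $1$. Fix a maximal set $Z\subseteq K$ with pairwise distances greater than $2r$.

**Lemma 3.** *Any subset of $K$ with pairwise distances greater than $2r$ has at most $1/m$ points, and $d_H(Z,K)\le2r$. With probability at least $1-m^{-1}e^{-Nm/8}$, each ball $B(z,r)$, $z\in Z$, contains more than $Nm/2$ out of $N$ independent samples from $\mu$.*

*Proof.* The balls of radius $r$ around the points of such a subset are disjoint and have mass at least $m$. The second claim follows from maximality. The third follows from (C2) and a union bound. ∎

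**Bound.** We first show that all of $K$ lies near the subspace $E$ of Definition 2.

**Proposition 2.** *Let $\mu$ satisfy Definition 3, and let $\nu$ be an $M$-perturbation of $\mu$. With probability at least $1-2e^{-k/288}-m^{-1}e^{-k/16}$, every $z\in Z$ satisfies*

$$\|z-\Pi z\|\le\beta:=7r+m^{-1/2}\big(12\sigma_1+84\sigma/\sqrt k\big).$$

*Proof.* Assume the conclusions of Proposition 1 and Lemma 3 for the first $N=n/2$ samples, with $b=k/24$. Then

$$\sum_{i\in G}\xi_i\xi_i^{\mathsf T}\preceq t\,\mathrm{Id},\qquad t=2n(\sigma_1^2+48\sigma^2/k).$$

Let $q=\lceil1/m\rceil$. For $i\in G$, write $Y_i=z_i+u_i+\xi_i$ with $z_i\in Z$ and $\|u_i\|\le2r$. The matrix $(z_i)$ has rank at most $q$. The matrix $(u_i)$ has squared Frobenius norm at most $2nr^2$, so its $(2q+1)$-st singular value is at most $r\sqrt{n/q}\le r\sqrt k$. By Weyl's inequality,

$$s_{3q+1}\big((Y_i)_{i\in G}\big)\le r\sqrt k+\sqrt t.$$

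Lemma 1 with $j=3q$ now shows that every unit vector $v\perp E$ satisfies

$$\sum_iw_i\langle v,Y_i\rangle^2\le4(r\sqrt k+\sqrt t)^2.$$

Fix $z\in Z$. The indices $i\in G$ with $X_i\in B(z,r)$ have total weight at least $k/4-b-2b=k/8$. Average the identity $z=(z-X_i)+Y_i-\xi_i$ over these indices with weights $w_i$. The Cauchy–Schwarz inequality gives

$$|\langle v,z\rangle|\le r+\frac{2(r\sqrt k+\sqrt t)+\sqrt t}{\sqrt{k/8}}=(1+4\sqrt2)\,r+12\,m^{-1/2}\sqrt{\sigma_1^2+48\sigma^2/k}\le\beta.\qquad∎$$

**Approximation Theorem.** *Let $\mu$ have dimension at most $\ell$, with constant $\alpha$ and support $K$. Let $P$ consist of an even number $n$ of independent samples from an $M$-perturbation of $\mu$. Then $d^{\mathrm s}_{P,k}$ is the distance to at most $4n/k$ points, and (2) holds with probability at least $1-5m^{-1}e^{-k/288}$.*

*Proof.* The size bound is in Lemma 2. Condition on the first half of the sample, which fixes $\Pi$. For $i>n/2$, Ky Fan's inequality gives $\mathbb E\|\Pi\xi_i\|^2\le\operatorname{tr}(\Pi M)\le\sigma_Q^2$.

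Put $a=3m^{-1/2}\sigma_Q$, and call an index $i>n/2$ *bad* if $\|\Pi\xi_i\|>a$. Each index is bad with probability at most $m/9$. By (C1) with $u=k/16$, fewer than $k/8$ indices are bad, except with probability $e^{-k/48}$. By Lemma 3, each ball $B(z,r)$, $z\in Z$, contains more than $k/4$ of the $X_i$ with $i>n/2$, except with probability $m^{-1}e^{-k/16}$.

On these events, each ball $B(\Pi z,r+a)$ contains more than $k/8$ projected points, hence at least $h$. Moreover, if $i$ is not bad, then $\Pi Y_i$ is within $2r+a$ of $\Pi Z$. Thus Lemma 2 applies with $K'=\Pi Z$ and $\delta=2r+a$. Together with Proposition 2, it gives

$$d_H(S,K)\le d_H(S,\Pi Z)+d_H(\Pi Z,Z)+d_H(Z,K)\le7(2r+a)+\beta+2r.$$

The right side equals $23r+m^{-1/2}(21\sigma_Q+12\sigma_1+84\sigma/\sqrt k)$, and $\sigma_1\le\sigma_Q$. The total failure probability is at most

$$2e^{-k/288}+2m^{-1}e^{-k/16}+e^{-k/48}\le5m^{-1}e^{-k/288}.\qquad∎$$

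## 4 Doubling supports

The dimension assumption allows $K$ to spread in about $1/m$ orthogonal directions at a single scale. A doubling condition rules this out.

**Definition 4.** The set $K$ has *doubling constant at most $\Lambda$* if, for all $x\in K$ and $\rho>0$, the set $K\cap B(x,2\rho)$ is covered by at most $\Lambda$ balls of radius $\rho$ centered on $K$.

Finite unions of compact smooth submanifolds have this property. The constant does not change when $K$ is placed isometrically in a larger space.

**Theorem 1.** *There are absolute constants $C,c>0$ and an algorithm with the following property. In the setting of the Approximation Theorem, suppose that $K$ has doubling constant at most $\Lambda$. The algorithm receives $P$, $k$, $\Lambda$, a number*

$$\varepsilon\ge C\Big(\Lambda^8m^{-1/2}\big(\sigma_1+\sigma/\sqrt k\big)+(m/\alpha)^{1/\ell}\Big),$$

*and a ball of radius $R_0\ge\varepsilon$ containing $K$. With probability at least $1-3m^{-1}e^{-ck}$, it returns a set $S$ of at most $n/k$ points with $\|d_S-d_K\|_\infty\le\varepsilon$, after solving at most $2(n/k)\lceil\log_2(R_0/\varepsilon)\rceil$ semidefinite feasibility problems of size polynomial in $n$ and $d$.*

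The algorithm halves the error repeatedly, using a separate low-dimensional subspace near each point of the current estimate. Put

$$b=2^{-17}k,\qquad q=\Lambda^{15},\qquad t=4n(\sigma_1^2+2\sigma^2/b).$$

By Proposition 1 and Lemma 3 with $N=n$, the following hold with the stated probability.

- **(A)** There is a set $G$ omitting at most $b$ indices with $\sum_G\xi_i\xi_i^{\mathsf T}\preceq t\,\mathrm{Id}$.
- **(B)** Every ball $B(x,3r)$, $x\in K$, contains more than $k/2$ of the $X_i$.

The rest of the argument is deterministic, given (A) and (B).

**Localization.** The distance from $Y_i$ to a given point may be dominated by noise. We therefore decide which $X_i$ are near that point by one-dimensional tests. The decomposition into shells is familiar from work on doubling sets, such as [16].

**Lemma 4.** *Given $L>0$, a finite set $S$ with $d_H(S,K)\le L$, and $s\in S$, one can compute an index set $I(s,L)$ such that*

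$$\|X_i-s\|\le6L\ \Longrightarrow\ i\in I(s,L)\ \Longrightarrow\ \|X_i-s\|\le17L$$

*for all $i\in G$, with at most $\Lambda^6t/(3L^2)$ exceptions.*

*Proof.* Write $D_u=\|u-s\|$ and $v_u=(u-s)/D_u$. Scan the points $u\in S$ with $D_u\ge16L$ by increasing $D_u$. Put $u$ in a set $T$ unless $\|u-u'\|\le D_{u'}/4$ for some $u'$ already in $T$. Define

$$I(s,L)=\{i:\ \langle Y_i-s,v_u\rangle\le D_u/2\ \text{ for all }u\in T\}.$$

Consider the points of $T$ with $D\le D_u<2D$, where $D=2^j\cdot16L$ and $j\ge0$. They are more than $D/4$ apart. Their nearest points in $K$ are therefore more than $D/8$ apart, and lie in a ball of radius $4D$ centered on $K$. Six applications of the doubling property show that there are at most $\Lambda^6$ of them.

Call $i\in G$ exceptional if $|\langle\xi_i,v_u\rangle|>D_u/8$ for some $u\in T$. By (A), the number of exceptional indices is at most

$$\sum_{u\in T}\frac{64t}{D_u^2}\le\frac{64t\Lambda^6}{256L^2}\sum_{j\ge0}4^{-j}=\frac{\Lambda^6t}{3L^2}.$$

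Let $i\in G$ be any other index. If $\|X_i-s\|\le6L$, then $\langle Y_i-s,v_u\rangle\le3D_u/8+D_u/8$ for all $u\in T$, so $i\in I(s,L)$.

If $\|X_i-s\|>17L$, choose $u\in S$ within $L$ of $X_i$. Then $D_u\ge16L$, so some $u'\in T$ satisfies $\|u-u'\|\le D_{u'}/4$. Hence

$$\langle Y_i-s,v_{u'}\rangle\ge\big(1-\tfrac14-\tfrac1{16}-\tfrac18\big)D_{u'}>D_{u'}/2,$$

and $i\notin I(s,L)$. ∎

**Refinement.** Since $\mu$ has no upper mass bound, the leading local principal components could miss a light part of $K$ next to a heavy one. We fit a subspace in a norm that controls all large barycenters at once. For a finite family $a=(a_i)$ of vectors, let

$$\|a\|_\star=\min_{a=u+\zeta+o}\Big(\max_i\|u_i\|+\frac{\|\zeta\|_{\rm op}}{\sqrt k}+\frac1k\sum_i\|o_i\|\Big).$$

This norm is semidefinite representable. It does not increase when one linear contraction is applied to every $a_i$. Bounding the three parts separately shows that

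$$\text{the barycenter of any }k/4\text{ or more of the }a_i\text{ has norm at most }4\|a\|_\star.\tag{3}$$

We also use the standard relaxation of projections to matrices $0\preceq A\preceq\mathrm{Id}$ of bounded trace, as in [17].

**Proposition 3.** *Let $\eta=2^{-9}R$, and suppose that $3r\le\eta$ and $2qt\le b\eta^2$. From a finite set $S$ with $d_H(S,K)\le R$, one can compute a set $S'$ with $d_H(S',K)\le R/2$ and $|S'|\le1/m$, by solving $2|S|$ semidefinite feasibility problems.*

*Proof.* Fix $s\in S$ and translate it to the origin. Let $I=I(s,3R)$ and $J=I(s,R)$. Call an index *regular* if it belongs to $G$ and is exceptional for neither set. At most $b+\Lambda^6t/R^2\le2b$ indices are not regular. For $i\in I$, put $x_i=X_i$ if $i$ is regular, and $x_i=0$ otherwise. Then $\|x_i\|\le51R$.

*Step 1: bounding the points.* Find $w_i\in[0,1]$ and $p_i\in B(0,51R)$, for $i\in I$, such that

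$$\sum_{i\in I}(1-w_i)\le2b,\qquad\|(w_iY_i-p_i)_{i\in I}\|_{\rm op}\le\eta\sqrt k.$$

This is feasible: take $p_i=x_i$, let $w_i$ indicate regularity, and use (A) with $t\le k\eta^2$.

For any solution, write $p_i-x_i=\zeta_i+o_i$ as follows. For regular $i$, set

$$\zeta_i=w_i\xi_i-(w_iY_i-p_i),\qquad o_i=-(1-w_i)X_i.$$

For the other indices, set $\zeta_i=0$ and $o_i=p_i$. Then $\|\zeta\|_{\rm op}\le2\eta\sqrt k$ and $\sum\|o_i\|\le4b\cdot51R\le k\eta$. Thus

$$\|(p_i-x_i)\|_\star\le3\eta.\tag{4}$$

*Step 2: fitting a subspace.* Find a symmetric matrix $A$ with

$$0\preceq A\preceq\mathrm{Id},\qquad\operatorname{tr}A\le q,\qquad\|((\mathrm{Id}-A)p_i)\|_\star\le4\eta.$$

To see that this is feasible, note that $K\cap B(0,51R)$ lies in a ball of radius $64R=2^{15}\eta$ centered on $K$. It is therefore covered by at most $q$ balls of radius $\eta$. By (4), the projection onto the span of their centers is a solution.

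For any solution, (4) gives $\|((\mathrm{Id}-A)x_i)\|_\star\le7\eta$. Let $x\in K\cap B(0,17R)$. By (B), at least $k/2-2b\ge k/4$ regular indices have $X_i\in B(x,\eta)$, and they all lie in $I$. By (3), $\|(\mathrm{Id}-A)x\|\le\eta+28\eta$.

Let $\Pi_s$ be the projection onto the sum of the eigenspaces of $A$ with eigenvalue at least $1/2$. Its rank is at most $2q$, and

$$\|x-\Pi_sx\|\le58\eta\qquad\text{for all }x\in K\cap B(0,17R).\tag{5}$$

*Step 3: voting.* For $i\in J$, retain $\Pi_sY_i$ if at least $k/4$ indices $j\in J$ satisfy $\|\Pi_sY_j-\Pi_sY_i\|\le4\eta$.

Call $j$ *reliable* if it is regular and $\|\Pi_s\xi_j\|\le\eta$. By (A), at most $2b+2qt/\eta^2\le3b<k/4$ indices are unreliable. By (5), a reliable $j\in J$ has $\|\Pi_sY_j-X_j\|\le59\eta$. Each retained point has a reliable voter, so it is within $63\eta$ of $K$.

Conversely, let $x\in K\cap B(0,R)$. At least $k/2-3b\ge k/4$ reliable indices have $X_j\in B(x,\eta)$, and they all lie in $J$. The corresponding points $\Pi_sY_j$ lie in $B(\Pi_sx,2\eta)$. They are therefore retained, and they are within $60\eta$ of $x$.

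Undo the translations and collect the retained points over all $s\in S$. The balls $B(s,R)$ cover $K$, so the collection is within Hausdorff distance $63\eta$ of $K$. Let $S'$ be a maximal subset of it with pairwise distances greater than $128\eta$. Then $d_H(S',K)\le191\eta<R/2$. The points of $K$ nearest to those of $S'$ are more than $2\eta\ge2r$ apart, so $|S'|\le1/m$ by Lemma 3. ∎

*Proof of Theorem 1.* We have $2qt/b=2^{20}\Lambda^{15}m^{-1}(\sigma_1^2+2^{18}\sigma^2/k)$. For a large enough absolute constant $C$, the hypotheses of Proposition 3 thus hold for every $R\ge\varepsilon$. Start with $R=R_0$ and with $S$ consisting of the center of the given ball. While $R>\varepsilon$, apply Proposition 3 and halve $R$. ∎

## 5 Lower bound

An *estimator* is any rule that assigns a function $\hat d:\mathbb R^d\to\mathbb R$ to the sample. It may know $M$, $\alpha$ and $\ell$.

**Theorem 2.** *Fix $M\succeq0$, $\alpha>0$, $\ell\ge1$, and integers $1\le k\le n$ and $1\le q\le\lceil1/m\rceil$. For every estimator there are a measure $\mu$ satisfying Definition 3, supported on at most $q+1$ points, and an $M$-perturbation $\nu$ of $\mu$ such that, with probability at least $1/5$,*

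$$\|\hat d-d_K\|_\infty\ge\frac1{12}\min\Big\{m^{-1/2}\Big(\sigma_q+\frac\sigma{\sqrt k}\Big),\ (m/\alpha)^{1/\ell}\Big\}.$$

*Proof.* We may assume $\sigma>0$ and $q\le d$. Let $e_j$ be orthonormal eigenvectors of $M$, with eigenvalues $\lambda_j=\lambda_j(M)$. We give one construction for each noise term.

*The spectral term.* Let $R=\min\{m^{-1/2}\sigma_q,\ r/6\}$ and

$$\nu=\mu_0=\sum_{j\le q}\Big(\frac1{2q}+\frac{\lambda_j}{2\sigma_q^2}\Big)\delta_{Re_j}.$$

Obtain $\mu_1$ by moving mass $a_j=m\lambda_j/(2\sigma_q^2)$ from each $Re_j$ to the origin. This transport has second moment matrix $\sum_ja_jR^2e_je_j^{\mathsf T}\preceq M$. Hence $\nu$ is an $M$-perturbation of both $\mu_0$ and $\mu_1$.

Every atom of either measure has mass at least $m/4$, and both supports have diameter at most $\sqrt2R$. Since $\alpha(\sqrt2R)^\ell\le m(\sqrt2/6)^\ell\le m/4$, both measures satisfy Definition 3.

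The two distance functions differ by $R$ at the origin, while the sample has the same law in both cases. For one of the two measures, the error is therefore at least $R/2$ with probability at least $1/2$.

*The sampling term.* We use Assouad's hypercube method [18]. Let $R=\min\{\sigma/\sqrt{mk},\ r/2\}$, and consider the vectors

$$\theta=\frac R\sigma\sum_{j:\lambda_j>0}\pm\sqrt{\lambda_j}\,e_j,$$

all of norm $R$. Put

$$\mu_\theta=(1-\tfrac m2)\delta_0+\tfrac m2\delta_\theta,\qquad\nu_\theta=(1-\tfrac m2)\delta_0+\tfrac m2\,\mathcal N(\theta,2M/m).$$

Then $\nu_\theta$ is an $M$-perturbation of $\mu_\theta$. Definition 3 holds because $\alpha R^\ell\le m/2$.

Suppose $\theta$ and $\theta'$ differ in one sign. Convexity of the Kullback–Leibler divergence gives

$$\mathrm{KL}(\nu_\theta^{\otimes n}\,\|\,\nu_{\theta'}^{\otimes n})\le\frac{nm^2R^2}{2\sigma^2}\le\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $\theta$, any guess $\hat\theta$ in the hypercube thus gets each sign wrong with probability at least $1/4$. It follows that $\mathbb E\|\hat\theta-\theta\|^2\ge R^2$. Since $\|\hat\theta-\theta\|\le2R$, we have $\|\hat\theta-\theta\|\ge R/2$ with probability at least $1/5$.

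Choose $\hat\theta$ to minimize $\|\hat d-d_{\{0,\hat\theta\}}\|_\infty$. Then

$$2\|\hat d-d_{\{0,\theta\}}\|_\infty\ge d_H(\{0,\theta\},\{0,\hat\theta\})=\min\{R,\|\hat\theta-\theta\|\}.$$

For some $\theta$, the error is therefore at least $R/4$ with probability at least $1/5$.

To conclude, use the first construction if $\sigma_q\ge\sigma/\sqrt k$, and the second otherwise. ∎

Write $r(k)=(k/(\alpha n))^{1/\ell}$ and $\Delta(k)=\sqrt{n/k}\,\big(\sigma_{\lceil n/k\rceil}+\sigma/\sqrt k\big)$. The first increases with $k$ and the second decreases. Their crossing determines the minimax error.

**Corollary 1.** *Let $\ell\ge1$, and let $k_*$ be the largest $k\le n$ with $r(k)\le\Delta(k)$. Suppose that it exists and that $288\log(50n)\le k_*<n$. Consider the least uniform error that an estimator can guarantee with probability $9/10$, over all $\mu$ satisfying Definition 3 and all their $M$-perturbations. This error lies between $r(k_*)/12$ and $123\,r(k_*)$, and $d^{\mathrm s}_{P,k_*+1}$ achieves the upper bound.*

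*Proof.* The lower bound is Theorem 2 with $k=k_*$ and $q=\lceil n/k_*\rceil$.

For the upper bound, take $k=k_*+1$, so that $\Delta(k)<r(k)$. Since $\sigma_{9q}\le3\sigma_q$ for every $q$, the right side of (2) is at most

$$99\Delta(k)+23r(k)\le122\,r(k)\le123\,r(k_*).$$

The failure probability is at most $5ne^{-k/288}\le1/10$. ∎

With $q=1$, the supports in Theorem 2 have at most two points. Both noise terms of Theorem 1 are thus necessary already for $\Lambda=2$. We have not optimized the power of $\Lambda$ in that theorem.
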